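# Learning Gibbs states one copy at a time: minimax rates at low temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Gibbs states are the noncommutative version of exponential families. A classical family with $m$ parameters and energies bounded by $B$ can be learned from $n$ samples at the rate $m\log(Bn)/n$. A quantum learner that cannot store its samples must measure them one at a time, and each measurement reveals only part of the sufficient statistic. The general guarantees for such learners either have a slow rate in $n$ or require strong convexity, with constants that can be exponential in the inverse temperature.

We show that the minimax single-copy rate is $m^2B/n$, up to logarithmic factors, in both relative entropy and squared trace distance. The upper bound is a regret bound that holds for arbitrary sequences of states and does not depend on the dimension. The lower bound holds for all adaptive measurements once $m$ and $B$ are at least polylogarithmic in $n$. The linear dependence on $B$ is necessary even for 3-local Hamiltonians, although joint measurements need only a polylogarithmic dependence.

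## 1 Introduction

In quantum state learning, a learner receives copies of an unknown density matrix $\rho$, measures them, and returns an estimate $\hat\rho$. Without further structure, the number of copies needed is exponential in the number of qubits. A standard way to impose structure is to compare the learner with a quantum exponential family
$$
\sigma(\theta)=\frac{e^{H(\theta)}}{\operatorname{tr}e^{H(\theta)}},\qquad \theta\in\Theta\subset\mathbb R^m, \tag{1}
$$
where $H$ is affine and Hermitian-valued, with $\|H(\theta)\|\le B$. This model includes quantum Boltzmann machines and thermal states of local Hamiltonians. For thermal states, $B$ is the inverse temperature $\beta$ times the norm of the Hamiltonian. We study *single-copy* learners, which measure each copy on arrival and keep only classical information.

When all the matrices $H(\theta)$ commute, measuring in their common eigenbasis gives a classical problem. The log-loss is mixable, and the aggregating forecaster of Vovk (1990) attains the rate $m\log(Bn)/n$ (Foster et al., 2018). Low temperature is therefore almost free. In the noncommutative case, no single measurement reveals the loss of all parameters, so this argument does not apply.

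One approach is to recover $\theta$. This is possible for lattice Hamiltonians at every temperature (Anshu et al., 2021; Bakshi et al., 2024; Yang, 2026), but it requires $e^{\Omega(\beta)}$ copies (Haah et al., 2022). Estimating the state directly avoids the exponential. Coopmans and Benedetti (2024) obtain polynomial bounds for quantum Boltzmann machines by stochastic gradient descent. Bluhm et al. (2026) learn Gibbs states of local Hamiltonians with bounded coefficients to trace distance $\varepsilon$ from $\tilde O(m^2\beta^2/\varepsilon^4)$ single copies. Without strong convexity, these analyses give slow rates. Sharp single-copy rates are known for particular models, such as fermionic Gaussian states at bounded inverse temperature (Rubin, 2026).

Two questions remain. Can single-copy measurements achieve the fast rate for every family (1) without an exponential constant? If so, can the dependence on $B$ be logarithmic, as it is classically? We show that the first answer is yes and the second is no.

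| Family | Measurements | Copies | Reference |
|---|---|---|---|
| commuting | single-copy | $m/\varepsilon^2$ | aggregating forecaster |
| arbitrary | joint | $m^3/\varepsilon^2$ | Bădescu and O'Donnell (2021), applied to a net |
| local, bounded coefficients | single-copy | $m^2\beta^2/\varepsilon^4$ | Bluhm et al. (2026) |
| arbitrary | single-copy | $m^2B/\varepsilon^2$, **tight** | Corollary 2, Theorem 3 |
| 3-local | single-copy | **at least** $B/\varepsilon^2$ | Theorem 4 |

*Table 1: Copies needed for trace distance $\varepsilon$, omitting logarithms of $m$, $B$ and $1/\varepsilon$. The first three rows are upper bounds.*

**Contributions.** Section 3 introduces a single-copy forecaster with expected regret $O(m^2(B+\log n)\log n)$. It makes no assumption on the states it receives. The main tool is an operator inequality: the gain from predicting with a mixture of states dominates the variance of their logarithms, divided by about $B$ (Lemma 5). This gain pays for the measurement noise.

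Section 4 proves a lower bound that matches jointly in $m$, $B$ and $n$. The hard states encode a product of unknown unitaries. The product determines the state to the required accuracy, but it is almost invisible to single-copy measurements. Its factors can be learned only from a part of the state whose weight is proportional to $1/B$.

## 2 Setting

**Setting and notation.** A state is a positive semidefinite matrix of trace one. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, and $|\cdot|$ for the Euclidean norm. The relative entropy is $\mathrm{KL}(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$.

A measurement is a finite family of positive semidefinite matrices $E_y$ summing to $I$. On a state $\rho$, it returns $y$ with probability $\operatorname{tr}(\rho E_y)$. Measuring a Hermitian matrix $G$ means using its spectral projectors and reporting the eigenvalue $o$. Then $\mathbb Eo=\operatorname{tr}(\rho G)$ and $\mathbb Eo^2=\operatorname{tr}(\rho G^2)$.

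Each round $t=1,\dots,n$ has three steps.

1. The environment reveals an affine map $H_t$ from $\Theta$ to the $D\times D$ Hermitian matrices. This defines $\sigma_t(\theta)$ through (1). The environment also chooses a hidden state $\rho_t$. Both choices may depend on earlier rounds.
2. The learner predicts a state $\hat\rho_t$ and incurs the unobserved loss $\ell_t(\hat\rho_t)=-\operatorname{tr}(\rho_t\log\hat\rho_t)$.
3. The learner applies a measurement of its choice to one copy of $\rho_t$.

With the shorthand $\ell_t(\theta)=\ell_t(\sigma_t(\theta))$, the regret against a fixed $\theta\in\Theta$ is
$$
R_n(\theta)=\mathbb E\sum_{t=1}^n\big(\ell_t(\hat\rho_t)-\ell_t(\theta)\big).
$$
The maps $H_t$ play the role of features. When all matrices are diagonal, the game is online multiclass logistic regression.

**Assumptions.** We use only the following two conditions.

- **(A1)** $\Theta\subset\mathbb R^m$ is compact and convex, with nonempty interior.
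- **(A2)** $\|H_t(\theta)\|\le B$ for all $t$ and all $\theta\in\Theta$.

In particular, we require neither locality nor identifiability, and $\rho_t$ need not belong to the model.

## 3 Algorithm and regret bound

The forecaster maintains a log-concave distribution $\pi_t$ on $\Theta$, starting from the uniform distribution $\pi_1$. It uses $\pi_t$ both to predict and to choose the measurement.

**Algorithm.** Fix $\eta>0$. At round $t$, let $\bar\theta_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$. Predict
$$
\hat\rho_t=\tfrac12\,\mathbb E_{\theta\sim\pi_t}\sigma_t(\theta)+\tfrac12\,\sigma_t(\bar\theta_t). \tag{2}
$$
In the coordinates $\xi_t(\theta)=\Sigma_t^{-1/2}(\theta-\bar\theta_t)$, write
$$
H_t(\theta)=H_t(\bar\theta_t)+\sum_{i=1}^m\xi_{t,i}(\theta)F_{t,i},
\qquad
G_{t,i}=F_{t,i}-\operatorname{tr}\big(\sigma_t(\bar\theta_t)F_{t,i}\big)I .
$$
Draw $i_t$ uniformly from $\{1,\dots,m\}$ and measure $G_{t,i_t}$, obtaining $o_t$. With $b_t(\theta)=\mathrm{KL}(\sigma_t(\bar\theta_t)\|\sigma_t(\theta))$, update
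$$
\tilde\ell_t(\theta)=b_t(\theta)-m\,o_t\,\xi_{t,i_t}(\theta),
\qquad
\pi_{t+1}(d\theta)\propto e^{-\eta\tilde\ell_t(\theta)}\pi_t(d\theta). \tag{3}
$$

**Theorem 1.** *Assume (A1)–(A2). Let $n\ge2$ and $L=\log(1+e^{4B}\sqrt n)$. With $\eta=1/(96mL)$, the forecaster (2)–(3) satisfies*
$$
R_n(\theta)\le100\,m^2L\log n\qquad\text{for all }\theta\in\Theta .
$$

One factor $m$ is the usual cost of an $m$-dimensional prior. The other comes from measuring only one of $m$ possibly incompatible observables.

Two ingredients have classical precedents. Log-concavity is used to control exponential weights with estimated losses in linear bandits (Ito et al., 2020). Negative terms in the regret are used to absorb variance by van der Hoeven (2020) and van der Hoeven et al. (2022). Here the negative term must dominate the variance as a matrix, because $\rho_t$ is arbitrary.

*Sketch of proof.* Drop the index $t$, draw $\theta\sim\pi$, and put $Y=\log\sigma(\theta)$. The two halves of (2) improve on the average loss $\mathbb E_\pi\ell(\theta)$ by
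$$
g=\operatorname{tr}\rho\,(\log\mathbb E_\pi e^{Y}-\mathbb E_\pi Y)
\qquad\text{and}\qquad
\bar b=\mathbb E_\pi b(\theta),
$$
respectively. The surrogate $\tilde\ell$ is unbiased for $\ell(\theta)-\ell(\bar\theta)$. Its variance costs $O(\eta m\sum_i\operatorname{tr}\rho G_i^2+\eta L\bar b)$ per round. Lemma 5 gives
$$
\sum_i\operatorname{tr}\rho G_i^2\le4Lg+2L\bar b+4/n .
$$
For $\eta$ of order $1/(mL)$, the gains cancel this cost. What remains is the prior term $m\log(n)/\eta$. The complete proof is in Appendix B.1. ∎

## 4 Specific settings and lower bounds

We now fix the map $H$ and give the learner $n$ copies of one state $\rho$. A single-copy learner may randomize and may choose each measurement using all earlier outcomes. It may output any state.

### 4.1 General quantum exponential families

**Corollary 2.** *Under the assumptions of Theorem 1, the estimate $\hat\rho=\frac1n\sum_t\hat\rho_t$ satisfies, for every state $\rho$,*
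$$
\mathbb E\,\mathrm{KL}(\rho\|\hat\rho)\le\min_{\theta\in\Theta}\mathrm{KL}(\rho\|\sigma(\theta))+\frac{100\,m^2L\log n}{n}.
$$
*If $\rho$ belongs to the family, then $\mathbb E\|\hat\rho-\rho\|_1^2\le200\,m^2L\log(n)/n$.*

*Proof.* Differences of losses are differences of relative entropies. Apply Theorem 1, the convexity of $\mathrm{KL}(\rho\|\cdot)$, and Pinsker's inequality. ∎

Up to logarithms, this rate is optimal even when the model is well specified.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $n\ge2$, $m\ge C\log n$ and $B\ge C\log^3n$. There is a family (1) satisfying (A1)–(A2) such that every single-copy learner has, for some $\theta\in\Theta$,*
$$
\|\hat\rho-\sigma(\theta)\|_1^2\ge c\min\Big\{1,\frac{m^2B}{n\log^6n}\Big\}
$$
*with probability at least $3/4$ when given $n$ copies of $\sigma(\theta)$.*

By the conversion used in Corollary 2, the minimax regret in this range is at least of order $\min\{n,m^2B/\log^6n\}$.

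*Sketch of proof.* Take $k\approx\log n$ unitaries $U_j(\theta_j)$, each linear in a unit vector $\theta_j\in\mathbb R^r$, where $r\approx m/k$. We construct an affine Hamiltonian whose ground states are approximately
$$
|0\rangle\psi+\varepsilon\alpha\sum_{0<j<k}|j\rangle\,U_j\cdots U_1\psi+\varepsilon\,|k\rangle\,U_k\cdots U_1\psi .
$$
Its spectral gap is at least of order $\alpha^2/k$. The Gibbs state therefore concentrates on the ground space when $\alpha^2\approx k^2/B$.

Reaching trace distance $\varepsilon$ requires an estimate correlated with the full product $U_k\cdots U_1$. This takes about $rk$ nats of information. Up to powers of $k$, the middle terms supply only $\varepsilon^2\alpha^2/r$ nats per copy. The end terms are informative only for a measurement that is already correlated with the product, and a stopping argument shows that the learner is unlikely to find one. Hence $n$ must be about $r^2/(\varepsilon^2\alpha^2)$. The complete proof is in Appendix B.2. ∎

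The Hamiltonian is a weighted version of the clock construction of Kitaev et al. (2002); such weights were studied by Bausch and Crosson (2018). Bounds on the trace of the Fisher information of separate measurements go back to Gill and Massar (2000). We convert them into bounds on mutual information with a log-Sobolev inequality, as in Aras et al. (2019).

### 4.2 Local Hamiltonians

A Hamiltonian on $N$ qubits is $q$-local if it is a sum of terms that each act on at most $q$ qubits. Those of norm at most $B$ form a family satisfying (A1)–(A2), with $m\le(4N)^q$. For constant $q$, Corollary 2 shows that $\tilde O(N^{2q}B/\varepsilon^2)$ copies suffice when $B\ge1$. The factor $B/\varepsilon^2$ cannot be avoided.

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Let $n\ge2$, $N\ge C\log n$ and $B\ge C\log^5n$. For every single-copy learner, there is a 3-local $H$ on $N$ qubits with $\|H\|\le B$ such that, given $n$ copies of $\sigma=e^H/\operatorname{tr}e^H$,*
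$$
\|\hat\rho-\sigma\|_1^2\ge c\min\Big\{1,\frac{B}{n\log^5n}\Big\}
$$
*with probability at least $3/4$.*

The proof, in Appendix B.3, uses the same clock. It also uses the observation that single-copy measurements cannot detect a random Pauli string (Huang et al., 2021; Chen et al., 2021).

**Comparison with Bluhm et al. (2026).** If the Hamiltonian has $m$ Pauli coefficients bounded by one, then $B\le\beta m$. Our bound becomes $\tilde O(m^3\beta/\varepsilon^2)$, against their $\tilde O(m^2\beta^2/\varepsilon^4)$. The dependence on $\beta/\varepsilon^2$ improves from quadratic to linear, which is optimal by Theorem 4. Their bound remains smaller when $\beta/\varepsilon^2\ll m$, and their measurements are simpler.

**Comparison with joint measurements.** For two Gibbs states, Pinsker's inequality gives
$$
\|\sigma-\sigma'\|_1^2\le\mathrm{KL}(\sigma\|\sigma')+\mathrm{KL}(\sigma'\|\sigma)=\operatorname{tr}(\sigma-\sigma')(H-H').
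$$
Hence $\|\sigma-\sigma'\|_1\le\|H-H'\|$, and every family (1) has an $\varepsilon$-net of size $(1+O(B/\varepsilon))^m$. Hypothesis selection on this net (Bădescu and O'Donnell, 2021) uses $\mathrm{poly}(m,\log(B/\varepsilon))/\varepsilon^2$ jointly measured copies. Theorem 4 therefore shows that quantum memory improves the dependence on the inverse temperature exponentially.

## Conclusion and future work

We have determined, up to logarithmic factors, the worst-case single-copy rate for quantum exponential families. Mixability gives the fast rate without strong convexity. Unlike in the classical case, the learner must pay linearly in $B$.

Several questions remain. Our bounds count copies, and the forecaster evaluates log-partition functions, which is computationally hard in general. The family in Theorem 3 is not local, so the optimal dependence on $m$ for local Hamiltonians is open. Our lower bounds also do not cover constant $m$ or constant $B$.

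# Supplementary material

## A Notation and standard facts

We use the following known results.

**(F1)** The matrix logarithm is operator concave, the map $H\mapsto\log\operatorname{tr}e^H$ is convex, and $\|\rho-\sigma\|_1^2\le2\mathrm{KL}(\rho\|\sigma)$.

**(F2)** Marginals of log-concave distributions are log-concave. A real log-concave variable $\xi$ with mean $0$ and variance $1$ satisfies $\mathbb P(|\xi|>x)\le e^{1-x}$ (Lovász and Vempala, 2007). Thus $\mathbb E|\xi|^j\le e\,j!$, and $\log\mathbb Ee^{s\xi}\le6s^2$ for $|s|\le1/2$.

**(F3)** If $W$ is Haar distributed on $SO(d)$ and $f$ is 1-Lipschitz in Frobenius norm, then $\mathbb P(f(W)\ge\mathbb Ef+x)\le e^{-(d-2)x^2/24}$ (Meckes, 2019, Theorem 5.17).

**(F4)** Let $\mu$ be the uniform distribution on $\mathcal S=(S^{r-1})^k$, with $r\ge2$. Every Lipschitz $f$ satisfies
$$
\mathbb E_\mu\Big[f^2\log\frac{f^2}{\mathbb E_\mu f^2}\Big]\le\frac2{r-1}\,\mathbb E_\mu|\nabla f|^2 .
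$$
This is the tensorized inequality of Mueller and Weissler (1982). Gradients on $\mathcal S$ are always tangential.

**(F5)** Fano's inequality: if $\theta\sim\mu$ and $\mu(\mathcal E_y)\le e^{-x}$ for every $y$, then $\mathbb P(\theta\in\mathcal E_{\mathsf Y})\le(I(\theta;\mathsf Y)+\log2)/x$.

**Energy.** Let $q_\theta$, $\theta\in\mathcal S$, be distributions on a finite set whose square roots are Lipschitz in $\theta$. For almost every $\theta$, define
$$
\mathcal J(q_\theta)=\sum_y\big|\nabla\sqrt{q_\theta(y)}\big|^2 .
$$
This is a quarter of the trace of the Fisher information. Since $\sum_y\sqrt{q_\theta(y)}\,\nabla\sqrt{q_\theta(y)}=0$, cross terms vanish when a product of conditional probabilities is differentiated. This gives the *chain rule*: the energy of a sequential experiment is the expected sum of the energies of its steps. Summing (F4) over $y$ shows that, for $\theta\sim\mu$ and $\mathsf Y\sim q_\theta$,
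$$
I(\theta;\mathsf Y)\le\frac2{r-1}\,\mathbb E_\mu\mathcal J(q_\theta). \tag{4}
$$

**The weighted clock.** Let $k\ge2$, $0<\varepsilon\le1/2$ and $0<\alpha\le k^{-1/2}$. Define $\zeta=(k-1)\varepsilon^2\alpha^2$ and the unit vector $\varphi\in\mathbb R^{k+1}$ with
$$
\varphi_0=\sqrt{1-\varepsilon^2-\zeta},\qquad \varphi_j=\varepsilon\alpha\quad(0<j<k),\qquad \varphi_k=\varepsilon .
$$
Then $\varphi_0^2\ge1/2$, and $c_j:=\varepsilon\alpha/\varphi_j\le1$ for all $j$.

For $d\times d$ matrices $U_1,\dots,U_k$, define $K=\sum_{j=1}^kK_j$ on $\mathbb C^{k+1}\otimes\mathbb C^d$, where
$$
K_j=\big(c_j^2|j\rangle\langle j|+c_{j-1}^2|j-1\rangle\langle j-1|\big)\otimes I-c_jc_{j-1}\big(|j\rangle\langle j-1|\otimes U_j+|j-1\rangle\langle j|\otimes U_j^*\big). \tag{5}
$$
The matrix $K$ is affine in the $U_j$. When the $U_j$ are unitary, put $\Pi_0=I$, $\Pi_j=U_j\cdots U_1$, and
$$
V=\sum_{j=0}^k\varphi_j|j\rangle\otimes\Pi_j,\qquad
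\omega=\frac{VV^*}{d},\qquad
X=|k\rangle\langle0|\otimes\Pi_k+|0\rangle\langle k|\otimes\Pi_k^* .
$$
Here $V$ is an isometry, $\omega$ is a state and $\|X\|=1$. For every state $\hat\rho$,
$$
\operatorname{tr}(\omega X)=2\varphi_0\varphi_k\ge\sqrt2\,\varepsilon,
\qquad
\operatorname{tr}(\hat\rho X)=2\operatorname{Re}\operatorname{tr}(\hat\rho_{0k}\Pi_k), \tag{6}
$$
where the block $\hat\rho_{0k}=\langle0|\hat\rho|k\rangle$ has trace norm at most one.

**Reductions for the lower bounds.** We bound probabilities averaged over a prior. By conditioning on the learner's randomness, we may assume that it is deterministic. By refining outcomes, we may also assume that its measurements have rank-one elements $vv^*$. Write $v=\sum_j|j\rangle\otimes v_j$. Then $\sum_vvv^*=I$ implies
$$
\sum_v|v_j|^2=d\qquad\text{for every }j. \tag{7}
$$

## B Main proofs

### B.1 Proof of Theorem 1

By (F1), $b_t$ is convex. Hence $\tilde\ell_t$ is convex and every $\pi_t$ is log-concave. By induction on $t$, the density of $\pi_t$ has a deterministic positive lower bound. So $\Sigma_t$ is invertible, and $\xi_t$ and $\tilde\ell_t$ are bounded.

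Fix a round and drop the index $t$. Let $\mathbb E_t$ denote expectation over the index and the outcome drawn in this round.

**Ranges and unbiasedness.** By (A2), the eigenvalues of $\sigma(\theta)$ lie in $[e^{-2B}/D,\,e^{2B}/D]$. Therefore $0\le b(\theta)\le4B\le L$. Since $F_i=\mathbb E_\pi[\xi_iH(\theta)]$, we have $\|F_i\|\le B$, and so $|o|\le2B$.

The definitions of $G_i$ and $b$ give
$$
Y(\theta):=\log\sigma(\theta)=\log\sigma(\bar\theta)+\sum_i\xi_i(\theta)G_i-b(\theta)I. \tag{8}
$$
Taking the trace against $\rho$ yields
$$
\mathbb E_t\tilde\ell(\theta)=\ell(\theta)-\ell(\bar\theta). \tag{9}
$$

**Loss of the prediction.** Let $\bar b=\mathbb E_\pi b$ and $g=\operatorname{tr}\rho(\log\mathbb E_\pi\sigma-\mathbb E_\pi Y)\ge0$. By (8), $\mathbb E_\pi\ell=\ell(\bar\theta)+\bar b$. Hence $\ell(\mathbb E_\pi\sigma)=\ell(\bar\theta)+\bar b-g$. Operator concavity, applied to (2), gives
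$$
\ell(\hat\rho)\le\ell(\bar\theta)+\tfrac12(\bar b-g). \tag{10}
$$

**Variance of the measurement.** By (8),
$$
\sum_i\xi_iG_i=(Y-\mathbb E_\pi Y)+(b-\bar b)I .
$$
Since $\mathbb E_\pi\xi\xi^\top=I$, the expected square of the left side is $\sum_iG_i^2$. Use $(S+S')^2\preceq2S^2+2S'^2$ for Hermitian $S,S'$, the bound $\mathbb E_\pi b^2\le L\bar b$, and Lemma 5 with $\gamma=n^{-1/2}$. We obtain
$$
m\,\mathbb E_to^2=\sum_i\operatorname{tr}(\rho G_i^2)\le4Lg+2L\bar b+\frac4n. \tag{11}
$$

**Normalizing constant.** Let $Z=\mathbb E_\pi e^{-\eta\tilde\ell}$, and let $i$ be the drawn index. By Cauchy–Schwarz,
$$
\log Z\le\tfrac12\log\mathbb E_\pi e^{-2\eta b}+\tfrac12\log\mathbb E_\pi e^{2\eta mo\,\xi_i}.
$$
For the first term, use $e^{-x}\le1-x+x^2/2$ for $x\ge0$. For the second, (F2) applies because $|2\eta mo|\le1/2$. This gives
$$
\log Z\le-\eta\bar b+\eta^2L\bar b+12\eta^2m^2o^2 .
$$
By (11) and the value of $\eta$,
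$$
\frac{\mathbb E_t\log Z}{\eta}\le-\bar b+48\eta mL(g+\bar b)+\frac{48\eta m}{n}=-\frac{\bar b-g}2+\frac1{2Ln}.
$$
Combining this with (10) and restoring the index,
$$
\ell_t(\hat\rho_t)-\ell_t(\bar\theta_t)\le-\frac{\mathbb E_t\log Z_t}{\eta}+\frac1{2Ln}. \tag{12}
$$

**Summation.** Fix $\theta\in\Theta$, and let $\nu$ be uniform on $(1-1/n)\theta+\Theta/n$. The relative entropy of $\nu$ with respect to $\pi_1$ is $m\log n$. By Jensen's inequality,
$$
-\sum_t\log Z_t=-\log\mathbb E_{\pi_1}e^{-\eta\sum_t\tilde\ell_t}\le\eta\sum_t\mathbb E_\nu\tilde\ell_t+m\log n .
$$
Each $\ell_t$ is convex and varies by at most $4B$ on $\Theta$, so $\mathbb E_\nu\ell_t\le\ell_t(\theta)+4B/n$. Take expectations and use (9) and (12):
$$
R_n(\theta)\le96m^2L\log n+4B+\frac1{2L}.
$$
For $n\ge2$ we have $L\ge0.88$, so the last two terms sum to at most $2L\le3L\log n$. ∎

### B.2 Proof of Theorem 3

**The family.** Let $c_0$ be a small universal constant, fixed below. Set
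$$
k=\lceil\log n\rceil+3,\qquad r=\lfloor m/k\rfloor,\qquad \alpha^2=\frac{24k^2}B,\qquad
\varepsilon^2=\min\Big\{\frac14,\frac{c_0r^2B}{24k^4n}\Big\}.
$$
Take the constant $C$ of the theorem large enough that $B\ge24k^3$ and that $r$ exceeds a large universal constant. In particular, we require $c_0r^2\ge1$ and $r\ge2/\lambda$, where $\lambda=10^{-5}$. Then $k\alpha^2\le1$. Using $k\le4n$, we also have
$$
\zeta\le\frac{c_0r^2}{kn},\qquad ne^{-2k}\le\frac1{400},\qquad \varepsilon\ge\frac1{2n}\ge10e^{-k}. \tag{13}
$$

Take the maps $U_j$ of Lemma 7. For $\theta=(\theta_1,\dots,\theta_k)$, define $K(\theta)$ by (5) with the matrices $U_j(\theta_j)$, and set $H(\theta)=-\frac B4K(\theta)$. Let $\Theta$ be the product of $k$ unit balls of $\mathbb R^r$, with $m-rk$ dummy coordinates in $[0,1]$ appended. By Lemma 6, $\|H\|\le B$ on $\mathcal S$. By convexity, the same holds on $\Theta$.

For $\theta\in\mathcal S$, write $\omega_\theta$ and $X_\theta$ for the objects of Appendix A. The matrix $K(\theta)$ has a kernel of dimension $d$ and $kd$ other eigenvalues. By Lemma 6,
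$$
\sigma(\theta)=(1-u)\,\omega_\theta+u\,\omega'_\theta,\qquad u\le ke^{-B\alpha^2/(8k)}=ke^{-3k}\le e^{-2k}, \tag{14}
$$
for some state $\omega'_\theta$. We first analyze the learner on copies of $\omega_\theta$, with $\theta\sim\mu$.

**A stopped experiment.** Lemma 9 associates an admissible matrix $M_t$ with the learner's $t$-th measurement. (Admissible matrices and the functions $A_M$ are defined before Lemma 8.) The matrix $M_t$ depends only on earlier outcomes.

Modify the experiment as follows. Just before the $t$-th measurement, stop with probability
$$
\kappa_t=\frac{A_{M_t}(\theta)}{1+A_{M_t}(\theta)} .
$$
Let $\mathsf Y$ be the resulting transcript, including the stop if there is one, and let $q_\theta$ be its law.

By Lemma 8(ii), the decision to stop has energy
$$
\tfrac14\kappa_t(1-\kappa_t)\,|\nabla\log A_{M_t}|^2\le\frac{k\kappa_t}{4\lambda}.
$$
This energy is zero if $M_t=0$. By Lemma 9 and the identity $(1-\kappa_t)A_{M_t}=\kappa_t$, the measurement contributes at most
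$$
(1-\kappa_t)\,C_1k\,(k\zeta+A_{M_t})\le C_1k\,(k\zeta+\kappa_t).
$$
The expected sum of $\kappa_t$ over the rounds reached equals the probability of stopping, so it is at most one. The chain rule and (4) now give
$$
\mathcal J(q_\theta)\le C_2(k^2\zeta n+k),\qquad I(\theta;\mathsf Y)\le\frac{2C_2(k^2\zeta n+k)}{r-1}, \tag{15}
$$
with a universal constant $C_2$.

**The learner is unlikely to find the product.** We associate an admissible matrix $M_{\mathsf Y}$ with every transcript.

- If the experiment stops at round $t$, let $M_{\mathsf Y}=M_t$.
- Otherwise, let $M_{\mathsf Y}=TT^\top$, where $T=T[\hat\rho_{0k}]$ is the tensor (17) formed from the learner's output.

Put $\mathcal E_{\mathsf Y}=\{\theta:A_{M_{\mathsf Y}}(\theta)\ge e^{-2k}\}$. By Lemma 8(iii), $\mu(\mathcal E_y)\le e^{-\lambda rk/4}$ for every transcript $y$. Hence (F5), (15) and (13) give
$$
\mathbb P(\theta\in\mathcal E_{\mathsf Y})\le C_3\Big(\frac{k\zeta n}{r^2}+\frac1r\Big)\le C_3\Big(c_0+\frac1r\Big),
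$$
with a universal constant $C_3$. Choose $c_0=1/(20C_3)$ and require $r\ge20C_3$. This probability is then at most $1/10$.

The probability of stopping at a round where $A_{M_t}(\theta)<e^{-2k}$ is at most $ne^{-2k}\le1/400$. So with probability at least $0.89$, the experiment does not stop and $\theta\notin\mathcal E_{\mathsf Y}$. On that event, (6) and Lemma 8(i) give
$$
|\operatorname{tr}(\hat\rho X_\theta)|\le2e^{-k}. \tag{16}
$$

**Return to the Gibbs state.** Removing the stops can only increase the probability of a complete transcript. By (14), replacing $\omega_\theta$ with $\sigma(\theta)$ multiplies that probability by at least $(1-u)^n\ge1-1/400$. Thus (16) holds with probability at least $3/4$ in the actual experiment, on average over $\theta$ and the learner's randomness. It therefore does so for some fixed $\theta$.

When (16) holds, (6), (13) and (14) imply
$$
\|\hat\rho-\sigma(\theta)\|_1\ge\operatorname{tr}\big((\sigma(\theta)-\hat\rho)X_\theta\big)\ge\sqrt2\,\varepsilon-2u-2e^{-k}\ge\varepsilon .
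$$
Since $r\ge m/(2k)$ and $k=O(\log n)$, the value of $\varepsilon^2$ is at least the claimed bound. ∎

### B.3 Proof of Theorem 4

Set
$$
k=\lceil2\log_2(2000n)\rceil,\qquad \alpha^2=\frac{8k^4}B,\qquad \varepsilon^2=\min\Big\{\frac14,\frac B{1600k^5n}\Big\}.
$$
For $C$ large, $B\ge8k^5$ and $N\ge2k+1$. It follows that $k\alpha^2\le1$, $2n\zeta\le1/100$ and $\varepsilon^2\ge1/(200n)$. In particular, $2^{-k/2}\le\varepsilon/100$.

We may assume $N=2k+1$. Unused qubits are maximally mixed, so a learner can supply them itself, and tracing them out cannot increase its error.

**The Hamiltonian.** Use $k$ data qubits, so that $d=2^k$. Let $U_j$ act on data qubit $j$ as an independent uniform choice among the identity and the three Pauli matrices. Then $P=\Pi_k$ is a uniform Pauli string.

Encode $|j\rangle$ as the state of $k+1$ clock qubits in which only qubit $j$ is excited. Let $E_j$ be the projector onto the excited state of clock qubit $j$. In (5), replace $|j\rangle\langle j|$ with $E_j$, and replace $|j\rangle\langle j-1|$ with the two-qubit operator that moves an excitation from $j-1$ to $j$. The resulting terms $K'_j$ are 3-local and preserve the number of excitations. Inspecting the four states of the two clock qubits shows that $0\preceq K'_j\preceq2I$. Define
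$$
K'=\sum_{j=1}^kK'_j+\Big(\sum_{j=0}^kE_j-I\Big)^2,\qquad H=-\frac B{2k^2}K' .
$$
Then $\|K'\|\le2k+k^2\le2k^2$, so $\|H\|\le B$.

On the sector with one excitation, $K'$ equals $K$. On all other sectors, $K'\succeq I$. By Lemma 6, $\sigma=(1-u)\omega+u\omega'$ for some state $\omega'$, with
$$
u\le2^{k+1}e^{-B\alpha^2/(4k^3)}=2^{k+1}e^{-2k}\le2^{-k}.
$$

**Three replacements.** We replace the input state in three steps and bound the total variation distance between successive laws of the pair ($P$, transcript).

1. Replace $\sigma$ with $\omega$. This costs at most $nu\le1/2000$.

2. In the definition of $\omega$, replace $\varphi$ with $\tilde\varphi=(\sqrt{1-\varepsilon^2},0,\dots,0,\varepsilon)$, and call the result $\tilde\omega$. The two states are conjugates of $\varphi\varphi^\top\otimes I/d$ and $\tilde\varphi\tilde\varphi^\top\otimes I/d$ by the same unitary. Since $\langle\varphi,\tilde\varphi\rangle\ge1-\zeta$, this costs at most
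$$
\sqrt{1-(1-\zeta)^{2n}}\le\sqrt{2n\zeta}\le1/10 .
$$

3. Delete the two off-diagonal blocks of $\tilde\omega$. The resulting state $\omega_0$ does not depend on $P$. By orthogonality of Pauli strings, every matrix $S$ satisfies
$$
\mathbb E|\operatorname{tr}(SP)|^2=2^{-k}\operatorname{tr}(S^*S)\le2^{-k}\|S\|_1^2 .
$$
For a fixed measurement, the expected total variation distance between its outcomes on $\tilde\omega$ and on $\omega_0$ is therefore at most
$$
\frac1d\sum_v\mathbb E|\langle v_k,Pv_0\rangle|\le\frac{2^{-k/2}}d\sum_v|v_0||v_k|\le2^{-k/2},
$$
by (7). Under $\omega_0$, the chosen measurements are independent of $P$. Coupling the two experiments until their first disagreement shows that this step costs at most $n2^{-k/2}\le1/2000$.

**Conclusion.** Under $\omega_0$, the output is independent of $P$. By (6), $\mathbb E|\operatorname{tr}(\hat\rho X)|\le2\cdot2^{-k/2}\le\varepsilon/50$. Hence $|\operatorname{tr}(\hat\rho X)|\le\varepsilon/5$ with probability at least $0.9$. Under $\sigma$, the same event has probability at least $0.9-0.101\ge3/4$, and this holds for some fixed $P$. On this event,
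$$
\|\hat\rho-\sigma\|_1\ge\sqrt2\,\varepsilon-2u-\varepsilon/5\ge\varepsilon .
$$
Since $k=O(\log n)$, the theorem follows. ∎

## C Technical lemmas

The first lemma is a quantitative form of the operator concavity of the logarithm.

**Lemma 5.** *Let $A$ be a random Hermitian matrix with $0\prec a_-I\preceq A\preceq a_+I$. Let $Y=\log A$ and $\gamma>0$. Then*
$$
\mathbb E(Y-\mathbb EY)^2\preceq2\log\Big(1+\frac{a_+}{\gamma a_-}\Big)\,(\log\mathbb EA-\mathbb EY)+2\gamma^2I .
$$

*Proof.* Put $\bar A=\mathbb EA$ and $\Delta_s=(\bar A+s)^{-1}-(A+s)^{-1}$. The integral representation of the logarithm gives
$$
Y-\log\bar A=\int_0^\infty\Delta_s\,ds .
$$
Expanding the product,
$$
\Delta_s(A+s)\Delta_s=(\bar A+s)^{-1}(A+s)(\bar A+s)^{-1}-2(\bar A+s)^{-1}+(A+s)^{-1}.
$$
The expectation of the right side is $-\mathbb E\Delta_s$. With $s_0=a_+/\gamma$, it follows that
$$
\log\bar A-\mathbb EY=\int_0^\infty\mathbb E[\Delta_s(A+s)\Delta_s]\,ds\succeq\int_0^{s_0}(a_-+s)\,\mathbb E\Delta_s^2\,ds .
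$$
The resolvent identity gives $\|\Delta_s\|\le a_+/s^2$, so $\int_{s_0}^\infty\|\Delta_s\|\,ds\le\gamma$. For a unit vector $x$, Cauchy–Schwarz yields
$$
|(Y-\log\bar A)x|^2\le2\Big(\int_0^{s_0}\frac{ds}{a_-+s}\Big)\Big(\int_0^{s_0}(a_-+s)|\Delta_sx|^2\,ds\Big)+2\gamma^2 .
$$
Take expectations and use $\mathbb E|(Y-\mathbb EY)x|^2\le\mathbb E|(Y-\log\bar A)x|^2$. ∎

The next lemma describes the spectrum of the clock. Its bound on the gap does not depend on $\varepsilon$.

**Lemma 6.** *If the $U_j$ are unitary, then $0\preceq K\preceq4I$. The kernel of $K$ is the range of $V$, and all other eigenvalues are at least $\alpha^2/(2k)$.*

*Proof.* For $\psi=\sum_j|j\rangle\otimes\psi_j$, put $x_j=\Pi_j^*\psi_j/\varphi_j$. Then
$$
\langle\psi,K\psi\rangle=\sum_{j=1}^k|c_j\psi_j-c_{j-1}U_j\psi_{j-1}|^2=\varepsilon^2\alpha^2\sum_{j=1}^k|x_j-x_{j-1}|^2 .
$$
The middle expression lies in $[0,4|\psi|^2]$. The last vanishes exactly when $\psi=Vx_0$. Finally, $\sum_{j\ge1}\varphi_j^2\le2\varepsilon^2$, so
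$$
|\psi-Vx_0|^2=\sum_{j\ge1}\varphi_j^2|x_j-x_0|^2\le2\varepsilon^2k\sum_{j=1}^k|x_j-x_{j-1}|^2=\frac{2k}{\alpha^2}\langle\psi,K\psi\rangle .
$$
If $\psi$ is orthogonal to the kernel, the left side is at least $|\psi|^2$. ∎

We now construct the unitaries. The norm bound below is a finite-dimensional analogue of the inequality of Haagerup (1979) for free groups, with a weaker constant.

**Lemma 7.** *For all $r,k\ge1$, there are an integer $d$ and linear maps $U_1,\dots,U_k:\mathbb R^r\to\mathbb R^{d\times d}$ with the following properties. Each $U_j(x)$ is orthogonal when $|x|=1$. The products $\Pi_{\mathbf a}=U_k(e_{a_k})\cdots U_1(e_{a_1})$, for $\mathbf a\in\{1,\dots,r\}^k$, satisfy*
$$
\Big\|\sum_{\mathbf a}z_{\mathbf a}\Pi_{\mathbf a}\Big\|\le40^k|z|\qquad\text{for all }z\in(\mathbb R^r)^{\otimes k}.
$$

*Proof.* Let $d$ be a power of two with $d\ge\max\{4,2^r,r^k\}$. With the Pauli matrices $\mathsf X$ and $\mathsf Z$, put $\Gamma_a=\mathsf Z^{\otimes(a-1)}\otimes\mathsf X\otimes I$ for $1\le a\le r$. These are real symmetric involutions that anticommute pairwise. Hence $(\sum_ax_a\Gamma_a)^2=|x|^2I$. Moreover, the vectors $\Gamma_ay$ are orthonormal for every real unit vector $y$.

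We take $U_j(x)=(\sum_ax_a\Gamma_a)W_j$ and choose $W_j\in SO(d)$ by induction. Let $S(z)$ denote the linear combination of products of the first $j-1$ factors with coefficients $z$. Assume $\|S(z)\|\le40^{j-1}|z|$, which holds trivially for $j=1$.

Consider unit vectors $x,y\in\mathbb R^d$ and a unit tensor $z=(z_a)_{a\le r}$ of order $j$, sliced along its last index. Define
$$
\Psi(x,y,z)=\sum_ay^\top\Gamma_aW S(z_a)x=\Big\langle W,\ \sum_a(\Gamma_ay)(S(z_a)x)^\top\Big\rangle .
$$
The second matrix in the inner product has squared Frobenius norm $\sum_a|S(z_a)x|^2\le40^{2(j-1)}$. For Haar distributed $W$, we have $\mathbb E\Psi=0$. By (F3) and $d-2\ge d/2$,
$$
\mathbb P\big(\Psi\ge20\cdot40^{j-1}\big)\le e^{-25d/3}.
$$
Each of the three unit spheres has a $1/6$-net with at most $13^d$ points. Since $3\log13<25/3$, some $W$ satisfies $\Psi<20\cdot40^{j-1}$ on the product of the nets. By trilinearity, $\sup\Psi\le20\cdot40^{j-1}+\frac12\sup\Psi$. Thus $\sup\Psi\le40^j$, and we take $W_j=W$. ∎

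For a matrix $S$ with $\|S\|_1\le1$, define the real tensor
$$
T[S]_{\mathbf a}=\operatorname{Re}\operatorname{tr}(S\,\Pi_{\mathbf a}). \tag{17}
$$
Lemma 7 gives $|T[S]|\le40^k$, and multilinearity gives
$$
\operatorname{Re}\operatorname{tr}\big(S\,\Pi_k(\theta)\big)=\langle T[S],\theta_1\otimes\dots\otimes\theta_k\rangle .
$$
Call a positive semidefinite matrix $M$ on $(\mathbb R^r)^{\otimes k}$ *admissible* if $\operatorname{tr}M\le1600^k$. In particular, $T[S]T[S]^\top$ is admissible. With $\lambda=10^{-5}$, define
$$
A_M(\theta)=\operatorname{tr}\Big[M\bigotimes_{j=1}^k(\theta_j\theta_j^\top+\lambda I)\Big].
$$
This is a smoothed squared correlation with $\theta_1\otimes\dots\otimes\theta_k$.

**Lemma 8.** *Let $r\ge2/\lambda$. The following hold on $\mathcal S$.*

*(i) If $f(\theta)=\langle T,\theta_1\otimes\dots\otimes\theta_k\rangle$, then $f^2+\lambda|\nabla f|^2\le A_{TT^\top}$.*

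*(ii) If $M\succeq0$ is nonzero, then $A_M>0$ and $|\nabla\log A_M|^2\le k/\lambda$.*

*(iii) If $M$ is admissible, then $\mu(A_M\ge e^{-2k})\le e^{-\lambda rk/4}$.*

*Proof.* (i) Expand the tensor product. All terms are nonnegative. The term with no factor $\lambda I$ is $f^2$. The terms with exactly one such factor sum to $\lambda$ times the squared Euclidean gradient of $f$, which dominates the tangential one.

(ii) Fix all blocks except $\theta_j$. Then
$$
A_M=\theta_j^\top S\theta_j+\lambda\operatorname{tr}S \tag{18}
$$
for a nonzero matrix $S\succeq0$. The gradient in $\theta_j$ has norm at most
$$
2|S\theta_j|\le2\sqrt{\operatorname{tr}S\cdot\theta_j^\top S\theta_j}\le A_M/\sqrt\lambda .
$$
Sum the squares over $j$.

(iii) Let $p=\lfloor\lambda r/2\rfloor\ge\lambda r/4$. A coordinate $x$ of a uniform unit vector satisfies
$$
\mathbb Ex^{2p}=\prod_{i=0}^{p-1}\frac{2i+1}{r+2i}\le\Big(\frac{2p}r\Big)^p\le\lambda^p .
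$$
Diagonalize $S$ in (18) and apply Minkowski's inequality. This gives $\mathbb E_{\theta_j}A_M^p\le(2\lambda\operatorname{tr}S)^p$. As a function of the other blocks, $\operatorname{tr}S$ equals $A_{M'}$, where $M'$ is the partial trace of $M$ over factor $j$. Iterating over the blocks,
$$
\mathbb E_\mu A_M^p\le\big((2\lambda)^k\operatorname{tr}M\big)^p\le0.032^{kp}\le e^{-3kp}.
$$
Markov's inequality bounds the probability by $e^{-kp}\le e^{-\lambda rk/4}$. ∎

The last lemma bounds the information in one measurement. The first term comes from the middle of the clock, and the second from correlation with the full product.

**Lemma 9.** *Let $r\ge2/\lambda$, and build $\omega_\theta$ from the maps of Lemma 7. For every rank-one measurement, there is an admissible $M$, independent of $\theta$, such that the outcome law $p_\theta(v)=\langle v,\omega_\theta v\rangle$ satisfies*
$$
\mathcal J(p_\theta)\le C_1k\,\big(k\zeta+A_M(\theta)\big)
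$$
*for almost every $\theta\in\mathcal S$. Here $C_1$ is a universal constant.*

*Proof.* Fix an outcome $v$. We have $\sqrt{p_\theta(v)}=h(\theta)/\sqrt d$, where $h=|x+y|$ and
$$
x=\varphi_0v_0+\varphi_k\Pi_k^*v_k,\qquad y=\sum_{0<j<k}\varphi_j\Pi_j^*v_j .
$$
Put
$$
s_0=\varphi_0|v_0|,\qquad s_k=\varphi_k|v_k|,\qquad s=s_0+s_k,\qquad w=\sum_{0<j<k}\varphi_j|v_j| .
$$
Then $|x|\le s$ and $|y|\le w$.

Along a unit tangent vector $(\tau_1,\dots,\tau_k)$, the derivative of each $\Pi_j$ has norm at most $\sum_l|\tau_l|\le\sqrt k$. So the derivatives of $x$ and $y$ have norms at most $\sqrt k\,s$ and $\sqrt k\,w$. In particular, $h$ is Lipschitz and
$$
|\nabla h|\le\sqrt k\,(s+w). \tag{19}
$$

Let $T_v=T[v_0v_k^*/(|v_0||v_k|)]$, with $T_v=0$ if $v_0$ or $v_k$ vanishes. Write $f=\langle T_v,\theta_1\otimes\dots\otimes\theta_k\rangle$ and $A_v=A_{T_vT_v^\top}$. Then
$$
|x|^2=s_0^2+s_k^2+2s_0s_kf .
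$$
We distinguish three cases.

- If $s\le4w$, then (19) gives $|\nabla h|^2\le25kw^2$.

- If $s>4w$ and $|f|\ge1/2$, then (19) and Lemma 8(i) give $|\nabla h|^2\le7ks^2f^2\le7ks^2A_v$.

- If $s>4w$ and $|f|<1/2$, then $|x|^2\ge s_0^2+s_k^2-s_0s_k\ge s^2/4$, and so $h\ge s/4$. Differentiating $h^2=|x|^2+2\operatorname{Re}\langle x,y\rangle+|y|^2$ gives
$$
|\nabla h^2|\le\tfrac12s^2|\nabla f|+4\sqrt k\,sw+2\sqrt k\,w^2 .
$$
Hence $|\nabla h|\le s|\nabla f|+9\sqrt k\,w$. By Lemma 8(i), $|\nabla h|^2\le2s^2A_v/\lambda+162kw^2$.

In every case, $|\nabla h|^2\le(2k/\lambda)(w^2+s^2A_v)$.

Now sum over outcomes, writing $s(v)$ and $w(v)$ for the quantities above. By Cauchy–Schwarz and (7),
$$
\frac1d\sum_vw(v)^2\le(k-1)\zeta,\qquad \frac1d\sum_vs(v)^2\le2 .
$$
The matrix $M=\frac1{2d}\sum_vs(v)^2\,T_vT_v^\top$ is therefore admissible. Since $A_M$ is linear in $M$, the claim follows with $C_1=4/\lambda$. ∎
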